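# Policy Iteration from Certainty Equivalence in a Scalar Linear-Gaussian Dual Control Problem: Exact Regret Asymptotics and a Log-Log Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast policy iteration improves on certainty equivalence in the scalar quadratic dual control problem that Wang, Li, and Hjalmarsson use as their example. Let $N=1/(1-\alpha)$, where $\alpha$ is the discount factor. The prior is fixed and nondegenerate, and the input is unconstrained. The innovation is either Gaussian or has a moment-matched countable law within Wasserstein distance $N^{-2}$ of the Gaussian law. As $N\to\infty$, the optimal Bayesian regret has order $N^{1/4}$. We prove that, for each fixed $k\ge1$, the $k$th improved policy has regret asymptotic to an explicit constant times $N^{a_k}$, where $a_k=2^k/(2^{k+2}-3)$. The exponents are $2/5,\,4/13,\,8/29,\dots$, so no fixed number of improvements attains the optimal order. At least $(1/2-o(1))\log_2\ln N$ improvements are necessary to attain it, and $\lceil\log_2\ln N\rceil$ are sufficient. The same exponents and bounds hold for value iteration and optimistic policy iteration started from the certainty equivalence cost.

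## 1 Introduction

Policy iteration (PI for short) judges an input by its immediate cost and by the cost that the previous policy would incur afterwards. In dual control this has a side effect. If the previous policy learns poorly, information appears more valuable than it is, and the improved policy buys too much of it. We quantify this effect for the scalar regression model

$$y_j=u_j\theta+e_j,\tag{1}$$

where $\theta$ has a Gaussian prior, $u_j\in\mathbb R$ is the input, and $e_j$ is standard Gaussian noise. The state is the posterior mean and variance $x=(m,P)$. The regret of a policy is the expected discounted sum of $(u_j-\theta)^2$, and the certainty equivalence (CE) policy is $\nu(x)=m$. We write $N=1/(1-\alpha)$, where $\alpha$ is the discount factor.

The dynamic programming (DP) treatment of such problems goes back to Prescott [Pre72] and Kiefer and Nyarko [KN89]. It is well known that CE may stop learning prematurely [LR82; KZ18]. Han, Lai, and Spivakovsky [HLS06] applied rollout, that is, one step of PI, to adaptive control of regression models. Recently, Wang, Li, and Hjalmarsson [WLH26] proved convergence of value iteration (VI), PI, and optimistic PI for a version of the problem with countable innovations and unbounded inputs and costs. For exact PI, their analysis yields

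$$\|J_{\mu^k}-J^*\|_v\le\alpha^k\|J_{\mu^0}-J^*\|_v$$

in the sup-norm with weight $v(x)=1+m^2+P$. Starting from CE, this estimate certifies the optimal order of regret only after a number of iterations of order $N\ln N$. We ask how far this number can be reduced.

The interpretation of PI as Newton's method [PB79; SR04; Ber22] suggests that a few iterations might be enough. However, the associated superlinear estimates require regularity conditions, and they do not settle the limit $\alpha\to1$ considered here. Lower bounds such as that of Fearnley [Fea10] concern specially constructed finite models.

The closest analogue of our result is in batched bandits. There, $M$ batches give minimax regret $n^{1/(2-2^{1-M})}$ over $n$ rounds, up to logarithms, and of order $\log\log n$ batches suffice for the optimal rate [Per+16]; see also [CDS13]. Our upper bound borrows the doubly exponential grid from that literature. The lower bounds for batched policies do not transfer, because an improved policy reacts to a new observation at every stage.

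For a lower bound we must therefore find the input that the improvement step actually selects. The difficulty is that the cost of the previous policy has no known closed form and need not be continuous. We show that, in the relevant region, it is close to a power of the posterior density of $\theta$ at zero. This family of functions is approximately closed under policy improvement and evaluation. As a result, the regret of the $k$th policy at a fixed prior $x_0$ satisfies

$$R_{\mu^k}(x_0)\sim\kappa_k\,h^{\gamma_k}N^{a_k},\qquad a_k=\frac{2^k}{2^{k+2}-3},\qquad N\to\infty,\tag{2}$$

where $h$ is the prior density at zero and $\kappa_k,\gamma_k$ are explicit.

All our results concern the scalar problem with a fixed nondegenerate prior and algorithms started from the CE cost. They hold for the Gaussian innovation and for moment-matched countable innovations within Wasserstein distance $N^{-2}$ of it. The latter give instances of the model in [WLH26]. In this setting we prove the following.

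- Equation (2) holds for every fixed $k\ge1$. In particular, rollout with a standard Gaussian prior has regret asymptotic to $(2N/\pi)^{2/5}$, whereas the optimal regret has order $N^{1/4}$. Asymptotically, all the regret of $\mu^k$ is the cost of its first input.

- The number of improvements needed for regret $O(N^{1/4})$ lies between $(1/2-o(1))\log_2\ln N$ and $\lceil\log_2\ln N\rceil$. Thus the order $N\ln N$ can be reduced to $\ln\ln N$, and no further.

- These exponents and bounds are the same for VI, PI, and optimistic PI. Two evaluation sweeps per iteration give even the same leading constant as exact evaluation. The improvement steps may have errors up to $1$ in the weighted norm, provided they satisfy a descent condition.

Section 2 specifies the model and the algorithms. Section 3 develops the basic identities and estimates the cost of CE. Section 4 proves Eq. (2), and Section 5 bounds the number of iterations. Section 6 evaluates the constants, and Section 7 discusses what remains open.

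## 2 Problem Formulation

In this section, we state the belief-state problem and describe one iteration that covers all three algorithms.

### 2.1 Belief-State Model and Regret

The state is $x=(m,P)\in\mathbb R\times(0,\infty)$. An input $u\in\mathbb R$ leads to the state $x^+=(m^+,P^+)$ given by

$$m^+=m+\frac{Pu}{\sqrt{1+Pu^2}}\,w,\qquad \frac1{P^+}=\frac1P+u^2.\tag{3}$$

The innovations $w$ at different stages are independent and identically distributed. The coefficient of $w$ has magnitude $\sqrt{P-P^+}$. Throughout, $\epsilon$ is a standard Gaussian variable and $\phi$ is its density.

**Assumption 2.1.** The innovation $w$ is either standard Gaussian or has countable support. It has zero mean and unit variance, and $|E\{\xi(w)\}-E\{\xi(\epsilon)\}|\le N^{-2}$ for every $1$-Lipschitz function $\xi$.

The Gaussian case is the Bayesian problem (1). For each $N$, there are also finitely supported laws that satisfy the assumption. One may take the conditional expectation of $\epsilon$ on a sufficiently fine finite partition and rescale it to unit variance.

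We use the stage cost of [WLH26, Sec. 6],

$$g(x,u)=(u-m)^2+m^2+2P,\tag{4}$$

which is the posterior expectation of $(u-\theta)^2+\theta^2$. Let $J_\pi$ be the discounted cost of a policy $\pi$, and let $J^*=\inf_\pi J_\pi$. In the Gaussian case, policies are required to be Borel measurable. Since $m^2+P$ is preserved in expectation by Eq. (3), the *regret* is

$$R_\pi(x)=J_\pi(x)-N(m^2+P)=\sum_{j=0}^\infty\alpha^jE\{(u_j-m_j)^2+P_j\}.\tag{5}$$

We write $R^*=\inf_\pi R_\pi$.

Fix a prior $x_0=(m_0,P_0)$ with $P_0>0$, and put $h=P_0^{-1/2}\phi(m_0/\sqrt{P_0})$. The variance never increases, so all estimates below are made for states with $P\le P_0$. The letters $c,C$ denote positive constants that may change between occurrences and depend only on $x_0$. We assume that $N$ exceeds a threshold that also depends only on $x_0$.

### 2.2 Value and Policy Iteration

The Bellman operators are

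$$(T_\mu J)(x)=g(x,\mu(x))+\alpha E\{J(x^+)\},\qquad (TJ)(x)=\inf_{u\in\mathbb R}\big[g(x,u)+\alpha E\{J(x^+)\}\big].$$

We start with $\mu^0=\nu$ and $J_0=J_\nu$. For $k\ge1$, let $\mu^k$ be any policy such that

$$T_{\mu^k}J_{k-1}\le J_{k-1},\qquad T_{\mu^k}J_{k-1}\le TJ_{k-1}+v,\tag{6}$$

and set

$$J_k=T_{\mu^k}^{\ell_k}J_{k-1},\qquad \ell_k\in\{1,2,\dots,\infty\},\tag{7}$$

where $T_\mu^\infty J=J_\mu$. Condition (6) is the improvement step of [WLH26, Sec. 5.2] with tolerance $1$. It is met by every smaller tolerance, including exact minimization.

The choice $\ell_k\equiv\infty$ is PI, and finite $\ell_k$ give optimistic PI. The choice $\ell_k\equiv1$ is VI, in which case $\mu^k$ is rollout with $k$-step lookahead and base policy $\nu$.

By monotonicity, $T_{\mu^k}^{\ell}J_{k-1}$ decreases with $\ell$. Its limit is $J_{\mu^k}$, because $0\le J_{k-1}\le J_0\le 2Nv$ and $v$ is preserved in expectation. Hence

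$$J_{\mu^k}\le J_k\le T_{\mu^k}J_{k-1}\le J_{k-1},\qquad T_{\mu^k}J_k\le J_k.\tag{8}$$

The last inequality shows that the next step (6) is feasible: at each state, take the better of $\mu^k(x)$ and an approximate minimizer.

In the Gaussian case this choice can be made Borel measurable. For a fixed value of $P^+$ and a fixed sign of $u\ne0$, the Bellman objective is continuous in $x$ on $\{P>P^+\}$. By the Lindelöf property, the infimum over $u\neq0$ therefore reduces to countably many such choices.

The CE start also covers constant initial policies. If $\mu\equiv u_0$, then $J_\mu=Ng(\cdot,u_0)$. This function is preserved in expectation under every input, so one exact improvement produces $\nu$.

## 3 Posterior Density, Error Weight, and Certainty Equivalence

The input that is optimal for $\theta=0$ carries no information, so the analysis centers on the posterior near zero. In this section, we introduce variables adapted to this region and a weight that absorbs the lower-order terms. We then estimate the cost of CE.

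### 3.1 Normalized Variables and a Power Identity

Define

$$z=\frac m{\sqrt P},\qquad t=\frac1{P\sqrt N},\qquad H=\sqrt t\,\phi(z),\qquad r(x,u)=\frac{(u-m)^2+P}{\sqrt N}.\tag{9}$$

Thus $t$ is a normalized precision, with $t^+=t+u^2/\sqrt N$, and every value $t^+\ge t$ can be selected. The quantity $N^{1/4}H$ is the posterior density at zero.

We put

$$V_k=\frac{J_k-N(m^2+P)}{\sqrt N},\qquad V_\mu=\frac{R_\mu}{\sqrt N}.$$

When applied to these functions, $T$ and $T_\mu$ denote the Bellman operators with stage cost $r$. Relations (6)–(8) then hold for $V_k$, with tolerance $v/\sqrt N$.

Let $E_G$ denote expectation over one transition with Gaussian innovation. For a function $\beta$ of at most quadratic growth, put $\langle\beta\rangle(x)=E\{\beta(m+\sqrt P\epsilon)\}$. Since Gaussian variances add,

$$E_G\{\langle\beta\rangle(x^+)\}=\langle\beta\rangle(x)\tag{10}$$

for every input; see [WJH26] for a study of functions with this invariance. Moreover, if $\Phi(\cdot,P^+)$ is $L$-Lipschitz, Assumption 2.1 gives

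$$|E\{\Phi(x^+)\}-E_G\{\Phi(x^+)\}|\le\sqrt{P_0}\,LN^{-2}.\tag{11}$$

The following identity is the source of the exponents in Eq. (2).

**Proposition 3.1 (Powers of the Posterior Density).** *Let $\gamma\in(0,1]$, $b=(1-\gamma)/2$, and $c_\gamma=\gamma^{-1/2}(2\pi)^b$. For every state and input,*

$$E_G\{H(x^+)^\gamma\}=c_\gamma H\,(t^+)^{-b}\,d^{-1/2}e^{z^2(1-1/d)/2},\qquad d=1+\frac{2b}{\gamma}\frac t{t^+}.\tag{12}$$

*In particular, $E_G\{H(x^+)\}=H$.*

*Proof.* The variable $m^+$ is Gaussian with mean $m$ and variance $P-P^+$. Since $P^++\gamma(P-P^+)=\gamma dP$, completing the square gives

$$E_G\big\{e^{-\gamma(m^+)^2/(2P^+)}\big\}=\sqrt{\frac{P^+}{\gamma dP}}\;e^{-z^2/(2d)}.$$

Multiply by $(t^+/2\pi)^{\gamma/2}$ and use $P^+/P=t/t^+$. ∎

### 3.2 The Error Weight

We measure errors by the weight

$$B(x)=\big\langle(1+N^{1/4}|\theta|)^{-3/2}\big\rangle(x)+\frac{v(x)}{\sqrt N}.\tag{13}$$

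The function inside the brackets has integral $4N^{-1/4}$ and Lipschitz constant $\frac32N^{1/4}$. Also, $B\ge N^{-1/2}$. Equations (10) and (11) and the preservation of $v$ therefore give

$$B(x_0)\le CN^{-1/4},\qquad E\{B(x^+)\}\le B(x)+CN^{-7/4}\le2B(x).\tag{14}$$

For $t\le1$, let $Z(t)=4\sqrt{1+\ln(1/t)}$. The following elementary bounds are proved in Appendix A.1.

**Lemma 1.** *At every state with $t\le1$:*

*(a) $B\ge c\,t^{3/4}(1+|z|)^{-3/2}$ and $B\ge cH$.*

*(b) $t^{-1}e^{-z^2/8}\le Ct^{-7/4}B$. If $|z|\ge Z(t)$, then $t^{-1}e^{-z^2/8}\le CB$.*

*(c) For every input, $|r(x,u)-t^+|+v(x)/\sqrt N\le C\sqrt{tt^+}\,(1+z^2)$.*

### 3.3 The Cost of Certainty Equivalence

Let $\theta_\pm=\max\{\pm\theta,0\}$, and define

$$F(x)=2\min\{\langle\theta_+^2\rangle(x),\langle\theta_-^2\rangle(x)\}=P\chi(z),\qquad\chi(z)=2E\{(\epsilon-|z|)_+^2\}.$$

The function $\chi$ is $2$-Lipschitz and satisfies

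$$\chi(0)=1,\qquad 0\le\chi(z)\le e^{-z^2/2},\qquad \int\chi=\tfrac43E\{\epsilon_+^3\}=\frac8{3\sqrt{2\pi}}=:\lambda_0.$$

By Eq. (10), $E_G\{F(x^+)\}\le F(x)$.

For $s\ge t$, let $F_s(x)$ be the value of $E_G\{F(x^+)\}$ when $t^+=s$. For $s<t$, let $F_s(x)=F(x)$. Two Gaussian transitions compose to a single one. Hence $F_s$ is nonincreasing in $s$, and

$$E_G\{F_s(x^+)\}=F_{\max\{s,t^+\}}(x).\tag{15}$$

Each $F_s$ is $2\sqrt{P_0}$-Lipschitz in $m$.

**Proposition 3.2 (Cost of CE).** *Let Assumption 2.1 hold, and put $\bar s=N^{-9/20}$.*

*(a) At every state, $V_0\ge\sqrt NF_{\bar s}-CN^{-1/2}$.*

*(b) If $t\le1$, then $V_0\le\sqrt NF+Ce^{-z^2/8}+CB$.*

The proof is in Appendix A.2. Its idea is that, once the variance is small, CE is very unlikely to change the sign of $m$. If this sign is wrong, the input drifts to zero and learning stops. The function $F$ accounts for the variance that is then left over.

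Since $\sqrt NF=\chi(z)/t$, part (b) and Lemma 1(b) show that, for $t\le1$,

$$V_0\le Ct^{-7/4}B,\qquad\text{and}\qquad V_0\le CB\ \text{ if }|z|\ge Z(t).\tag{16}$$

## 4 Regret of the Improved Policies

We now follow the iteration through an arbitrary number of steps. Put $b_k=3/(2^{k+3}-6)$ for $k\ge0$, so that $b_0=3/2$. For $k\ge1$, we have $b_k\le b_{k-1}/2$, and we define

$$\gamma_k=\frac1{1+b_{k-1}}=1-2b_k,\qquad a_k=\frac12-\frac{\gamma_k}4=\frac14+\frac{b_k}2=\frac{2^k}{2^{k+2}-3}.$$

Starting from $\lambda_0$, define

$$\kappa_k=(b_{k-1}\lambda_{k-1})^{\gamma_k},\qquad
\hat\kappa_k=\begin{cases}(1+1/b_{k-1})\kappa_k,&\ell_k=1,\\ \kappa_k,&\ell_k\ge2,\end{cases}\qquad
\lambda_k=c_{\gamma_k}\hat\kappa_k.\tag{17}$$

For every choice of $\{\ell_k\}$ and all $k\ge1$,

$$e^{-Ck^2}\le\kappa_k\le\lambda_k\le C,\qquad(1+1/b_{k-1})\kappa_k\le C.\tag{18}$$

To see the upper bounds, write $(1+1/b_{k-1})\kappa_k=(1+b_{k-1})\,b_{k-1}^{-2b_k}\lambda_{k-1}^{\gamma_k}$. This quantity and $\lambda_k$ are both at most $e^{Ck2^{-k}}\max\{1,\lambda_{k-1}\}$, and $\sum_k k2^{-k}$ is finite. The lower bound follows by induction from $\lambda_k\ge\kappa_k\ge\min\{1,b_{k-1}\lambda_{k-1}\}$.

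**Proposition 4.1 (Regret of Each Iterate).** *Let Assumption 2.1 hold, and let $\{\mu^k\}$ be generated by (6)–(7) from $J_0=J_\nu$. There exist $C$ and $N_0$, depending only on $x_0$, such that for all $N\ge N_0$, $k\ge1$, and $\delta\in(0,1/2]$,*

$$\big|R_{\mu^k}(x_0)-\kappa_kh^{\gamma_k}N^{a_k}\big|\le\delta\,\kappa_kh^{\gamma_k}N^{a_k}+\exp\big\{C2^k\big(k+\ln(1/\delta)\big)\big\}N^{1/4}.\tag{19}$$

*The same inequality holds with the first-stage regret $(\mu^k(x_0)-m_0)^2+P_0$ in place of $R_{\mu^k}(x_0)$. In particular, Eq. (2) holds for every fixed $k\ge1$.*

Before giving the proof, we explain the mechanism. An input that raises the precision to $s\gg t$ costs about $s$. If the expected cost afterwards is about $\lambda Hs^{-b}$, the improvement step selects $s\approx(b\lambda H)^{1/(1+b)}$. This first input dominates the cost of the new policy, which is therefore a power of $H$. By Prop. 3.1, its expectation again has the form $\lambda Hs^{-b}$, with new values of $\lambda$ and $b$.

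### 4.1 Two Approximation Properties

Let $X_\eta$ be the set of states with $t\le\eta^{20}$ and $|z|\le Z(t)$. As $\eta\to0$, we have $t^{1/16}(1+z^2)=o(\eta)$ uniformly on $X_\eta$. We consider $\eta\le\eta_0$, where $\eta_0\le1/12$ is sufficiently small and depends only on $x_0$. Then, for every $x\in X_\eta$ and every input,

$$|r(x,u)-t^+|\le\eta\,(t^++t^{7/8}),\qquad12t\le t^{7/8}\le B,\qquad\alpha\ge1-\eta.\tag{20}$$

The first inequality follows from Lemma 1(c), since $\sqrt{tt^+}\le t^{1/16}(t^++t^{7/8})$. The second uses Lemma 1(a), and the third uses $1/N\le P_0^2t^2$.

For $k\ge1$, we say that $\mathsf P_k(\delta,A)$ holds if

$$|W-\kappa H^{\gamma_k}|\le\delta\kappa H^{\gamma_k}+AB\qquad\text{whenever }t\le1,$$

for each of the three pairs

$$(W,\kappa)=\big(r(\cdot,\mu^k(\cdot)),\kappa_k\big),\quad(V_{\mu^k},\kappa_k),\quad(V_k,\hat\kappa_k).$$

For $k\ge0$, we say that $\mathsf E_k(\eta,A)$ holds if, for every $x\in X_\eta$ and every input,

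$$E\{V_k(x^+)\}\ge(1-\eta)\lambda_kH\,(t^++t^{7/8})^{-b_k}-AB\qquad\text{if }t^+\le1,\tag{21}$$

$$E\{V_k(x^+)\}\le(1+\eta)\lambda_kH\,(t^+)^{-b_k}+AB\qquad\text{if }t^{7/8}\le t^+\le t^{1/6}.\tag{22}$$

Here $H$ and $B$ are evaluated at $x$. We always take $A\ge1$.

**Lemma 2.** *Let $\eta\le\eta_0$.*

*(a) $\mathsf E_0(\eta,C)$ holds.*

*(b) For $k\ge1$, $\mathsf P_k(\eta/2,A)$ implies $\mathsf E_k(\eta,CA)$.*

*Proof.* Part (a) is derived from Prop. 3.2 in Appendix A.3. For part (b), apply Prop. 3.1 with $\gamma=\gamma_k\ge2/5$ and $b=b_k$. Since $e^{5y/2}\le1+12y$ on $[0,1]$,

$$d^{1/2}\le e^{bt/(\gamma t^+)}\le(1+12t/t^+)^b.$$

If $t^+\ge t^{7/8}$, we also have $e^{z^2(1-1/d)/2}\le e^{z^2t^{1/8}}\le1+\eta/4$. Thus, on $X_\eta$,

$$c_\gamma H\,(t^++t^{7/8})^{-b}\le E_G\{H(x^+)^\gamma\}\le(1+\eta/4)\,c_\gamma H\,(t^+)^{-b}.\tag{23}$$

The left inequality holds for every input, and the right one holds when $t^+\ge t^{7/8}$.

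For $t^+\le1$, the function $H(\cdot,P^+)^\gamma$ is $CN^{1/4}$-Lipschitz. By Eq. (11), replacing $E_G$ with $E$ in Eq. (23) changes the middle term by at most $CB$. Now take expectations in the inequality for $V_k$ in $\mathsf P_k(\eta/2,A)$, and use Eqs. (14) and (18). ∎

### 4.2 One Improvement Step

The next lemma locates the improved input. It uses no continuity of the function being minimized.

**Lemma 3.** *There is a constant $c_0>0$ with the following property. Let $k\ge1$, $\delta\in(0,1/2]$, and $\eta=c_0b_{k-1}\delta^2$. Then $\eta\le\eta_0$, and*

$$\mathsf E_{k-1}(\eta,A)\quad\text{implies}\quad\mathsf P_k\big(\delta,\;CA\eta^{-35}/\lambda_{k-1}\big).$$

*Proof.* Write $b=b_{k-1}$, $\lambda=\lambda_{k-1}$, $\mu=\mu^k$, and $V=V_{k-1}$. At a state with $t\le1$, consider

$$q(s)=s+\lambda Hs^{-b},\qquad s>0.$$

Its minimizer is $s_*=\kappa_kH^{\gamma_k}$, and its minimum is $q_*=(1+1/b)s_*$. With $y=s/s_*$,

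$$q(s)-q_*=s_*\Big(y-1+\frac{y^{-b}-1}b\Big)\ge s_*(y-1-\ln y)\ge\big(\sqrt s-\sqrt{s_*}\big)^2.\tag{24}$$

Since $H\le1$, Eq. (18) gives

$$s_*\le q_*\le CH^{\gamma_k}\le Ct^{1/5}e^{-z^2/5}.\tag{25}$$

*Step 1: A comparison input.* Let $x\in X_\eta$, and choose $u$ with $t^+=s_*+t^{7/8}$. By Eq. (25), this value is in the range of Eq. (22). By Eq. (20), its stage cost is at most $(1+\eta)s_*+3B$. The tolerance in the improvement step is at most $B$, so

$$T_\mu V\le(1+\eta)q_*+5AB\qquad\text{on }X_\eta.\tag{26}$$

*Step 2: States where the error term dominates.* Call a state *regular* if it belongs to $X_\eta$ and $AB\le\eta s_*$. At every other state with $t\le1$, we claim that

$$\max\{T_\mu V,\,q_*\}\le A_1B,\qquad A_1=CA\eta^{-35}.\tag{27}$$

Outside $X_\eta$, this follows from $T_\mu V\le V_0$, Eqs. (16) and (25), and Lemma 1(b). Inside $X_\eta$, we have $q_*\le CAB/(b\eta)\le CAB/\eta^2$, and Eq. (26) applies.

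Since $0\le r(\cdot,\mu(\cdot))\le V_\mu\le V_k\le T_\mu V$, the three inequalities of $\mathsf P_k(\delta,A_1)$ hold at these states.

*Step 3: The input at a regular state.* Let $x$ be regular. Take $u=\mu(x)$, and put $r=r(x,u)$ and $s=t^++t^{7/8}$. Equations (20) and (26) give

$$t^{7/8}\le\eta s_*,\qquad|r-s|\le\eta(s+s_*),\qquad r\le T_\mu V\le(1+6\eta)q_*.$$

It follows that $s\le Ct^{1/5}\le1$. We may therefore use Eq. (21), which yields

$$T_\mu V\ge(1-2\eta)q(s)-2\eta q_*.$$

Comparing the two bounds on $T_\mu V$, we obtain

$$|T_\mu V-q_*|\le6\eta q_*,\qquad q(s)\le(1+12\eta)q_*.$$

By Eq. (24) and $b\le3/2$,

$$\big(\sqrt s-\sqrt{s_*}\big)^2\le12\eta(1+1/b)s_*\le30c_0\delta^2s_*.$$

For sufficiently small $c_0$, this implies $|s-s_*|\le\delta s_*/4$, and hence

$$|r-s_*|\le\frac\delta2s_*,\qquad|T_\mu V-q_*|\le\delta q_*,\qquad t^{7/8}\le\frac{s_*}2\le t^+\le1.\tag{28}$$

This proves the required estimate for $r$, and for $V_k$ when $\ell_k=1$.

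*Step 4: Further evaluation sweeps.* Equations (25), (27), and (28) show that $T_\mu V\le CH^{\gamma_k}+A_1B$ at every state with $t\le1$. Apply this at the successor of a regular state under $\mu$. Equations (11), (14), (23), and (28) give

$$E\{(T_\mu V)(x^+)\}\le CH(t^+)^{-b_k}+CA_1B\le CHs_*^{-b/2}+CA_1B,$$

where we used $s_*\le1$ and $b_k\le b/2$. Since $Hs_*^{-b}=s_*/(b\lambda)$,

$$CHs_*^{-b/2}=C\sqrt{\frac{Hs_*}{b\lambda}}\le\frac\delta2s_*+\frac{C^2H}{2\delta b\lambda}.$$

Now $H\le CB$, $\delta b\ge\eta$, and $\lambda\le C$. Consequently, for every $\ell\in\{2,3,\dots,\infty\}$,

$$(1-\delta)s_*\le r\le T_\mu^\ell V\le T_\mu^2V\le(1+\delta)s_*+\frac{CA_1}{\lambda}B.$$

This proves the estimate for $V_\mu$, and for $V_k$ when $\ell_k\ge2$. ∎

*Proof of Prop. 4.1.* Put $\delta_k=\delta$. For $j=k,k-1,\dots,1$, define

$$\eta_{j-1}'=c_0b_{j-1}\delta_j^2,\qquad\delta_{j-1}=\eta_{j-1}'/2.$$

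Then $\ln(1/\delta_{j-1})\le2\ln(1/\delta_j)+Ck$, so

$$\ln(1/\delta_j)\le2^{k-j}\big(\ln(1/\delta)+Ck\big).$$

Start from $\mathsf E_0(\eta_0',C)$, and apply Lemmas 3 and 2(b) alternately. Using Eq. (18), we arrive at $\mathsf P_k(\delta,A)$ with

$$\ln A\le\sum_{j=0}^{k-1}\big(35\ln(1/\eta_j')+Ck^2\big)\le C2^k\big(k+\ln(1/\delta)\big).$$

At $x_0$ we have $t\le1$, $H=hN^{-1/4}$, and $B\le CN^{-1/4}$. Multiplication by $\sqrt N$ gives Eq. (19) and the assertion about the first stage. Since $a_k>1/4$, Eq. (2) follows by letting $N\to\infty$ and then $\delta\to0$. ∎

## 5 The Number of Iterations

To turn Prop. 4.1 into a lower bound on the number of iterations, we need the optimal regret as a benchmark. Parameters at which the optimal input is uninformative are known to cause square-root regret in adaptive control [CCK20; ZS22]. Here the affected parameters have prior probability of order $N^{-1/4}$, which suggests the order $N^{1/4}$. We prove this directly, together with the upper bound on the number of iterations.

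**Proposition 5.1 (Sufficient Number of Iterations).** *Under the conditions of Prop. 4.1, for all sufficiently large $N$ and every $k\ge\log_2\ln N$,*

$$hN^{1/4}-C\le R^*(x_0)\le R_{\mu^k}(x_0)\le CN^{1/4}.$$

*Proof.* For the lower bound, let $S=H\,(1-\sqrt t)_+$. By Prop. 3.1, $E_G\{S(x^+)\}=H\,(1-\sqrt{t^+})_+$. For $t\le1$, it follows that

$$\begin{aligned}
S-\alpha E_G\{S(x^+)\}&\le H\big(\sqrt{t^+}-\sqrt t\big)+\frac HN\le\phi(z)\,\frac{u^2/2+P}{\sqrt N}\\
&\le\phi(z)\,\frac{(u-m)^2+(1+z^2)P}{\sqrt N}\le r(x,u).
\end{aligned}$$

For $t>1$, the left side is zero. The function $S$ is bounded and $N^{1/4}$-Lipschitz in $m$. Equation (11) thus gives

$$S\le r+\alpha E\{S(x^+)\}+CN^{-7/4}.$$

Iterating along an arbitrary policy, we obtain $R^*(x_0)\ge\sqrt NS(x_0)-CN^{-1/4}\ge hN^{1/4}-C$.

For the upper bound, we use the precision levels

$$\tau_j=\exp(1-2^j-2j),\qquad j=0,1,\dots.$$

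They satisfy $\tau_0=1$ and $\tau_j=\tau_{j-1}^2e^{2j-5}$. Let $t_0=1/(P_0\sqrt N)$, and let $K$ be the smallest index with $\tau_K\le\sqrt{t_0}$. For large $N$, the inequality $\tau_{K-1}>\sqrt{t_0}$ implies

$$\tau_K\ge2t_0,\qquad K+1\le\log_2\ln N.$$

By Eq. (8), it suffices to prove $V_{K+1}(x_0)\le CN^{-1/4}$.

Starting from $\xi_{K+1}=x_0$, generate states $\xi_K,\dots,\xi_0$ with the deterministic positive inputs for which $\xi_j$ has precision $\tau_j$. Let $\iota$ be the first index $j\le K$ encountered with $|z(\xi_j)|>Z(\tau_j)$, and let $\iota=0$ if there is none. Denote by $\rho_j$ the value of $r+v/\sqrt N$ at $\xi_j$. Repeated use of $V_j\le TV_{j-1}+v/\sqrt N$ and $V_j\le V_0$ yields

$$V_{K+1}(x_0)\le E\Big\{\sum_{j=\iota+1}^{K+1}\rho_j\Big\}+E\{V_0(\xi_\iota)\}.\tag{29}$$

By Eq. (16), $V_0(\xi_\iota)\le CB(\xi_\iota)$. By Eq. (14) and optional stopping,

$$E\{B(\xi_\iota)\}\le B(x_0)+C(K+1)N^{-7/4}\le CN^{-1/4}.$$

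Lemma 1(c) gives $\rho_{K+1}\le C\tau_K\le CN^{-1/4}$.

Now let $1\le j\le K$. We have $Z(\tau_j)^2\le C2^j$ and $\tau_j/\tau_{j-1}\le e^{-2^{j-1}}$. On the event $\{j>\iota\}$, Lemma 1(c) therefore gives $\rho_j\le C\tau_{j-1}$. This event requires

$$|m(\xi_j)|\le y_j:=Z(\tau_j)\,\tau_j^{-1/2}N^{-1/4}.$$

With Gaussian innovations, $m(\xi_j)$ is Gaussian with variance at least $P_0/2$, so the probability is at most $Cy_j$.

For a general innovation, dominate the indicator by a $(1/y_j)$-Lipschitz function with values in $[0,1]$ and support $[-2y_j,2y_j]$. Replace the innovations by Gaussian ones, one at a time. The added error is at most $C(K+1)N^{-7/4}\le Cy_j$.

The remaining terms in Eq. (29) thus sum to at most

$$C\sum_{j=1}^K\tau_{j-1}y_j\le CN^{-1/4}\sum_{j\ge1}2^{j/2}e^{-j}\le CN^{-1/4}.\qquad∎$$

We now show that the double logarithm cannot be improved.

**Proposition 5.2 (Necessary Number of Iterations).** *Let the conditions of Prop. 4.1 hold, and fix $\omega\in(0,1/2)$. For all $N$ exceeding a threshold that depends only on $x_0$ and $\omega$,*

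$$R_{\mu^k}(x_0)\ge e^{\sqrt{\ln N}}\,R^*(x_0),\qquad1\le k\le\omega\log_2\ln N.$$

*Proof.* Take $\delta=1/2$ in Eq. (19). We have $a_k-\frac14\ge\frac3{16}2^{-k}$, $2^k\le(\ln N)^\omega$, and $h^{\gamma_k}\ge\min\{h,1\}$. Together with Eq. (18), these bounds give

$$\frac{R_{\mu^k}(x_0)}{N^{1/4}}\ge\exp\Big\{\tfrac3{16}(\ln N)^{1-\omega}-C(\ln\ln N)^2\Big\}-\exp\big\{C(\ln N)^\omega\ln\ln N\big\}.$$

Since $1-\omega>1/2>\omega$, the claim follows from $R^*(x_0)\le CN^{1/4}$. ∎

## 6 Numerical Example

The table evaluates the recursion (17) for the first four iterations. No simulation is involved.

| $k$ | $a_k$ | $\gamma_k$ | $\kappa_k$ for PI, or all $\ell_j\ge2$ | $\kappa_k$ for VI |
|---|---|---|---|---|
| 1 | 2/5 | 2/5 | 1.206 | 1.206 |
| 2 | 4/13 | 10/13 | 0.994 | 1.473 |
| 3 | 8/29 | 26/29 | 0.195 | 1.034 |
| 4 | 16/61 | 58/61 | 0.015 | 0.616 |

For the prior $x_0=(0,1)$, we have $h=1/\sqrt{2\pi}$, and Prop. 4.1 gives

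$$R_{\mu^1}(x_0)\sim(2N/\pi)^{2/5},\qquad|\mu^1(x_0)|\sim(2N/\pi)^{1/5}.$$

By Eq. (5), any policy with regret of the optimal order has a first input of size $O(N^{1/8})$. Rollout therefore overshoots by a polynomial factor. It plans its first experiment as if no deliberate experiment could follow, although it will itself experiment again when needed.

These are asymptotic statements. For the later iterates, the leading term in Eq. (19) dominates only at very large $N$.

## 7 Concluding Remarks

For the scalar problem studied here, each policy improvement after CE roughly halves the gap between the regret exponent and its optimal value $1/4$. The guarantee of [WLH26] can thus be improved from order $N\ln N$ to order $\ln\ln N$ iterations, for the purpose of attaining the optimal order of regret at a fixed prior. Proposition 5.2 shows that this is the limit. Exact policy evaluation changes the constants but none of the exponents.

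Some questions are not settled. Our bounds on the number of iterations differ by a factor of two. We do not determine how many iterations bring the regret ratio close to one. We also do not treat vector parameters, constrained inputs, or general initial policies. Finally, Assumption 2.1 requires a countable innovation to be refined as $N$ grows, and its exponent $2$ has not been optimized. Our results make no claim about a fixed coarse law, such as the two-point law used in the computations of [WLH26].

## Appendix A: Supplementary Proofs

### A.1 Proof of Lemma 1

(a) Under the posterior, $N^{1/4}\theta$ has mean $z/\sqrt t$ and variance $1/t$. Jensen's inequality gives

$$B\ge\big(1+(1+|z|)/\sqrt t\big)^{-3/2}\ge c\,t^{3/4}(1+|z|)^{-3/2}.$$

The density of $N^{1/4}\theta$ at $y$ is $\sqrt t\,\phi(\sqrt t\,y-z)$. It is at least $He^{-1/2}$ when $|y|\le1$ and $yz\ge0$. Hence $B\ge cH$.

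(b) By part (a),

$$t^{-1}e^{-z^2/8}\le Ct^{-1}(1+|z|)^{-3/2}e^{-7z^2/64}\le Ct^{-7/4}e^{-7z^2/64}B.$$

If $|z|\ge Z(t)$, then $e^{-7z^2/64}\le t^{7/4}$.

(c) We have

$$r-t^+=\frac{m^2+P-2um}{\sqrt N}-t.$$

The claim follows from $|u|\le N^{1/4}\sqrt{t^+}$, $|m|\le\sqrt{P_0}\,|z|$, $N^{-1/2}\le P_0t$, and $t\le t^+$. ∎

### A.2 Proof of Prop. 3.2

All transitions in this proof use the CE input $u=m$.

(a) We first show that

$$E_G\{F_{\bar s}(x^+)\}\ge F_{\bar s}(x)-CN^{-2}.\tag{30}$$

If $t^+\le\bar s$ or $m=0$, this follows from Eq. (15). Otherwise, we may assume by symmetry that $m>0$. Then

$$F(x)=2\langle\theta_-^2\rangle(x)=E_G\{2\langle\theta_-^2\rangle(x^+)\}.$$

Write $m^+=m+\sqrt{P-P^+}\,\epsilon$. If $m^+\ge0$, the last integrand equals $F(x^+)$. If $m^+<0$, it is at most $2((m^+)^2+P^+)\le2P_0(1+\epsilon^2)$.

Since $P-P^+=PP^+m^2$ and $t^+>\bar s$, the event $m^+<0$ requires

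$$|\epsilon|>(PP^+)^{-1/2}\ge N^{1/40}/\sqrt{P_0}.$$

The Gaussian tail bound gives $E_G\{F(x^+)\}\ge F(x)-CN^{-2}$. As $F_{\bar s}(x^+)=F(x^+)$ and $F\ge F_{\bar s}$, Eq. (30) follows.

By Eq. (11), inequality (30) also holds with $E$ in place of $E_G$. Since $P\ge F_{\bar s}$, the variance after $j$ stages has expectation at least $F_{\bar s}(x)-CjN^{-2}$. Summing with weights $\alpha^j$ gives $R_\nu\ge NF_{\bar s}-C$.

(b) Define

$$\psi(\theta,P)=\sum_{j=0}^\infty\frac{\alpha^j}{1/P+j\theta^2},\qquad D(x)=\langle\psi(\cdot,P)\rangle(x).$$

Since $1/P^+=1/P+m^2$, the difference $\psi(\theta,P)-\alpha\psi(\theta,P^+)$ is nonnegative. It is at least $P$ when $|\theta|\le|m|$. Equation (10) therefore yields, for an absolute constant $c_1>0$,

$$D-\alpha E_G\{D(x^+)\}\ge P\Pr\{0\le\epsilon\le2|z|\}\ge c_1P\min\{1,2|z|\}\ge c_1(P-F).$$

Since $E_G\{F(x^+)\}\le F$, the nonnegative function $W=NF+D/c_1$ satisfies

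$$W-\alpha E_G\{W(x^+)\}\ge P.$$

We have $0\le\psi\le NP$, so its Gaussian convolution $D$ is $N\sqrt P$-Lipschitz in $m$. Thus $W$ is $CN$-Lipschitz in $m$, and Eq. (11) gives $W-\alpha E\{W(x^+)\}\ge P-C/N$. Iterating, we obtain

$$R_\nu\le NF+CD+C.$$

It remains to bound $D$. Termwise integration gives

$$\int(\psi(\theta,P)-P)\,d\theta=\pi\sqrt P\sum_{j\ge1}\alpha^jj^{-1/2}\le C\sqrt{NP}.$$

The posterior density is at most $P^{-1/2}e^{-z^2/8}$ on $\{|\theta|\le|m|/2\}$. If $|z|\le1$, this bound holds on the whole line. The corresponding contribution to $D-P$ is at most $C\sqrt Ne^{-z^2/8}$.

If $|z|>1$ and $|\theta|>|m|/2$, we use $1/P+j\theta^2\ge P^{-1/8}(j\theta^2)^{7/8}$ and Lemma 1(a) to obtain

$$\psi(\theta,P)-P\le C(NP)^{1/8}|m|^{-7/4}=C\sqrt N\,t^{3/4}|z|^{-7/4}\le C\sqrt NB.$$

Finally, $1+P\le\sqrt NB$. Dividing the bound on $R_\nu$ by $\sqrt N$ proves part (b). ∎

### A.3 Proof of Lemma 2(a)

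Let $x\in X_\eta$, and consider a Gaussian transition to a precision $s\ge t^{7/8}$. Put $\rho=t/s$ and $\Delta=\sqrt\rho\,(1+z^2)$, so that $\Delta\le t^{1/16}(1+z^2)=o(\eta)$. The density of $z^+$ at $\zeta$ is

$$\frac H{\sqrt s}\,(1-\rho)^{-1/2}\exp\Big\{-\frac{\rho z^2-2\sqrt\rho\,z\zeta+\rho\zeta^2}{2(1-\rho)}\Big\}.$$

The exponent has magnitude at most $C\Delta(1+\zeta^2)$. For small $\eta_0$, the inequality $|e^y-1|\le|y|e^{|y|}$ therefore shows that

$$E_G\{\xi(z^+)\}=\frac H{\sqrt s}\Big(\int\xi+O(\Delta)\Big)\qquad\text{whenever }0\le\xi(\zeta)\le e^{-\zeta^2/8}.$$

Taking $\xi=\chi$ and $\xi(\zeta)=e^{-\zeta^2/8}$ gives

$$\big|\sqrt NF_s(x)-\lambda_0Hs^{-3/2}\big|\le\frac\eta2\lambda_0Hs^{-3/2},\qquad E_G\{e^{-(z^+)^2/8}\}\le CHs^{-1/2}.\tag{31}$$

To prove Eq. (21), let $s=t^++t^{7/8}$. For large $N$, we have $t^{7/8}\ge cN^{-7/16}\ge\bar s$. Proposition 3.2(a) and Eqs. (11) and (15) yield

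$$E\{V_0(x^+)\}\ge\sqrt NF_{\max\{\bar s,t^+\}}(x)-CB\ge\sqrt NF_s(x)-CB.$$

The lower bound now follows from Eq. (31).

To prove Eq. (22), let $s=t^+\in[t^{7/8},t^{1/6}]$. At this precision, $\sqrt NF$ and $e^{-z^2/8}$ are $C\sqrt N$-Lipschitz in $m$. Proposition 3.2(b) and Eqs. (11), (14), and (31) give

$$E\{V_0(x^+)\}\le\Big(1+\frac\eta2+Cs\Big)\lambda_0Hs^{-3/2}+CB.$$

Since $s\le\eta^{10/3}$, we have $Cs\le\eta/2$ for small $\eta_0$. ∎
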